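\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pname}{\textsc{TrieHeap}}
\newcommand{\ins}{\textsc{Insert}}
\newcommand{\del}{\textsc{DeleteMin}}
\newcommand{\host}{\mathit{host}}
\newcommand{\lft}{\mathit{left}}
\newcommand{\tO}{\widetilde{O}}

\title{TrieHeap: A Simple Distributed Priority Queue\\ for Polynomially Many Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldmann and Scheideler showed that $n$ nodes, each issuing up to $\Lambda$ requests per round, can maintain a serializable priority queue with priorities in $\{1,\ldots,n^{O(1)}\}$, using $O(\log n)$ rounds per request, congestion $\tO(\Lambda)$ and $O(\log n)$ bit messages w.h.p. Their proof rests on a distributed $k$-selection protocol. We give a short, self-contained proof that needs no selection, sampling or sorting: the queue is a binary trie with one counter per vertex, wrapped around the network at random. Our protocol is even sequentially consistent, so it also proves their separate theorem for constantly many priorities. Their $k$-selection theorem for randomly placed elements follows by one standard sampling argument. Like them, we assume a public random hash function and polynomially many requests. The set of nodes is fixed.
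\end{abstract}

\section{Introduction}

A distributed priority queue, or \emph{heap}, lets many processes insert elements and remove the smallest one without relying on a central server. The difficulty is that all deletions compete for the same few elements. Feldmann and Scheideler~\cite{FS19} gave two protocols that overcome it. \textsc{Skeap} is sequentially consistent, but it supports only a constant number of priorities and its messages grow with the request rate. \textsc{Seap}, their main result, supports polynomially many priorities with $O(\log n)$ bit messages, but it is only serializable. To serve $k$ deletions, \textsc{Seap} searches for the $k$-th smallest element with a third protocol, \textsc{KSelect}, which accounts for most of its analysis.

We show that this search is unnecessary. Priorities have $O(\log n)$ bits, so the elements can sit at the leaves of a binary trie of depth $O(\log n)$. If each vertex knows how many elements lie in its left subtree, it knows how many of the deletions that reach it should go left. All deletions thus find their elements in one pass down the trie. It remains to spread the trie over the nodes, and one random bit per vertex does that.

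\subsection{Model}\label{sec:model}

We work in the model of~\cite{FS19}, with a fixed set of $n\ge 2$ nodes. A node can send to any node for which it holds a reference. References take $O(\log n)$ bits and may be passed on. Every message arrives exactly once, after a finite but arbitrary delay and in arbitrary order. Protocols must be correct in this asynchronous setting. Their cost is measured in synchronous executions, where a message takes one \emph{round}. The \emph{congestion} is the largest number of messages that one node handles in one round.

Each node issues at most $\Lambda\ge1$ requests per round. The total number of requests is bounded by a known polynomial in $n$, because in~\cite{FS19} both $\Lambda$ and the lifetime of the heap are polynomial. The nodes share a hash function, which is treated as truly random. For the probabilistic bounds, the requests and their timing are fixed independently of the random choices of the protocol. \emph{W.h.p.} means with probability at least $1-n^{-c}$ for any desired constant $c$, on which hidden constants may depend. The notation $\tO(\cdot)$ suppresses factors polylogarithmic in $n$.

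We ask only that the initial network contain a cycle through all nodes: each node knows its predecessor and its successor, and exactly one node is marked as the \emph{anchor}. The network of~\cite[Appendix A]{FS19} contains such a cycle by definition, with the smallest label as the anchor. There each process simulates exactly three nodes of the cycle. This changes our bounds by constant factors and preserves fairness, which is defined next.

\subsection{Basic Notation}

An element takes $O(\log n)$ bits and has a priority in $\{1,\ldots,n^q\}$, where $q$ is a constant. This is the range called ``arbitrary priorities'' in~\cite{FS19}. An \ins{} request adds an element. A \del{} request removes and returns an element of least priority, or returns $\perp$ if there is none. A heap is \emph{fair} if, when it contains $m$ elements, every node stores $m/n$ of them in expectation.

\begin{definition}[\cite{FS19}]\label{def:sem}
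A heap is \emph{serializable} if its answers are those of a serial execution of all requests in some total order $\prec$. It is \emph{sequentially consistent} if, in addition, $\prec$ lists the requests of each node in the order in which they were issued. It is \emph{heap consistent} if there is an order $\prec$ such that, whenever a deletion $D$ returns the element of an insertion $I$,
\begin{enumerate}
\item[(1)] $I\prec D$,
\item[(2)] no deletion between $I$ and $D$ returns $\perp$, and
\item[(3)] no element that is inserted before $D$ and never returned has smaller priority than the element of $I$.
\end{enumerate}
\end{definition}

\subsection{Related Work}

The results we reprove are Theorems 5.1 (\textsc{Seap}), 3.2 (\textsc{Skeap}) and 4.2 (\textsc{KSelect}) of~\cite{FS19}. \textsc{KSelect} first prunes candidates using local quantiles. It then repeatedly draws a sample of about $\sqrt n$ candidates, sorts it by comparing all pairs, and prunes again. The closest earlier route is the bulk-parallel priority queue of Sanders~\cite{San98}; see also~\cite{HSM15}. It too places elements at random and serves a batch of deletions by selection, combining the sampling method of Floyd and Rivest~\cite{FR75} with a brute-force sort. Selection among $n$ elements in $O(\log n)$ rounds is also possible by gossip~\cite{HMS18}.

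The ingredients of our protocol are known. A binary tree over the priorities, with counters for the left subtrees, is the shared-memory priority queue of Shavit and Zemach~\cite{SZ99}. Our placement of this tree adapts the random flip bits that Leighton, Newman, Ranade and Schwabe~\cite{LNRS89} used to embed trees in hypercubes; see also Bhatt and Cai~\cite{BC93}. Tries have been stored in distributed hash tables to support prefix and range queries~\cite{RRHS04,KS11}. Adding up batches entry by entry and splitting intervals down a tree is the method of \textsc{Skueue}~\cite{FSS18} and \textsc{Skeap}. Those protocols apply it to a tree of \emph{nodes}, whose root keeps the counters for all priorities. We apply it to the tree of \emph{keys}, where each vertex keeps a single counter.

\subsection{Our Contributions}

\begin{enumerate}
\item We give one protocol, \pname{}, that meets all the guarantees in the theorems for \textsc{Seap} and \textsc{Skeap} (Theorem~\ref{thm:heap}). In particular, it achieves sequential consistency within the bounds of \textsc{Seap}, which the conclusion of~\cite{FS19} asks for. Correctness is one induction over the trie, and the running time is fixed in advance. The load bounds take two applications of the Chernoff bound.
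\item We derive the $k$-selection theorem from the heap (Theorem~\ref{thm:select}), reversing the order of~\cite{FS19}. The reduction is that of Floyd and Rivest. It needs neither local quantiles nor all-pairs comparisons.
\end{enumerate}

The only results we use without proof are two textbook tail bounds. Our protocol does differ from \textsc{Seap} in respects that the three theorems do not constrain. It reads the bits of the priorities, it keeps $O(\log n)$ permanent links per node instead of $O(1)$, and it stores $O(\log n)$ counters per element. We do not treat joining and leaving, which is not part of those theorems and for which~\cite{FS19} refers to~\cite{FSS18}.

\section{Preliminaries}

Let $X$ be a sum of independent $0/1$ variables with $E[X]\le\mu$. The bounds of Chernoff and Bernstein give
\begin{align}
\Pr[X\ge R]&\le 2^{-R} &&\text{for } R\ge 6\mu, \label{eq:upper}\\
\Pr\bigl[\,|X-E[X]|\ge\delta\,\bigr]&\le 2\exp\bigl(-\delta^2/(3\mu)\bigr) &&\text{for } 0<\delta\le\mu. \label{eq:two}
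\end{align}
By~\eqref{eq:upper}, $X=O(\mu+\log n)$ w.h.p. We need~\eqref{eq:two} only in Section~\ref{sec:select}. Union bounds over polynomially many events are left implicit. Throughout, $d=\lfloor\log_2 n\rfloor$, so that $n/2<2^d\le n$.

\subsection{Ring with Shortcuts}

We use links at power-of-two distances, as in Chord~\cite{SMK01}. The following lemma is routine and is proved in Appendix~\ref{app:ring}.

\begin{lemma}\label{lem:ring}
In $O(\log n)$ rounds the nodes can learn $n$, number themselves $0,\ldots,n-1$, and link each node $v$ to $v\pm2^i \pmod n$ for $0\le i\le d$. Any synchronous protocol on these links can then be simulated asynchronously, without slowdown in synchronous executions. The setup and the simulation add $O(\log n)$ congestion and use $O(\log n)$ bit messages.
\end{lemma}

From now on we therefore describe protocols in rounds.

\subsection{Sums and Routing}

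Suppose each node $v$ holds an $O(\log n)$ bit integer. For $i=0,\ldots,d$, node $v$ sends its current value to $v+2^i$, unless the value is zero or $v+2^i\ge n$, and adds the value it receives. After step $i$ it holds the sum of the inputs of the nodes in $(v-2^{i+1},v]$. So in the end it holds the \emph{prefix sum} over the nodes $0,\ldots,v$~\cite{HS86}. Running the mirror image as well gives every node the total. The congestion is constant.

For routing we use the random intermediate nodes of Valiant~\cite{Val82}.

\begin{lemma}\label{lem:route}
Any set of messages can be delivered in $2(d+1)$ rounds. If every node is the source of at most $L$ and the target of at most $L$ of them, the congestion is $O(L+\log n)$ w.h.p.
\end{lemma}

\begin{proof}
The \emph{direct path} from $u$ to $w$ has steps $i=0,\ldots,d$. Step $i$ advances by $2^i$ if bit $i$ of $(w-u)\bmod n$ is set, and stays put otherwise. Each message picks a node $w$ independently and uniformly. It follows the direct path from its source to $w$, and then the direct path from its target to $w$ in reverse.

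After $i$ steps, the direct path from $u$ to a uniform $w$ is at $u+Z_i$, where the distribution of $Z_i$ does not depend on $u$. So at any time in either half, the expected number of messages at a node $v$ is at most $L\sum_u\Pr[Z_i\equiv v-u \pmod n]=L$. The messages move independently, and~\eqref{eq:upper} applies.
\end{proof}

\section{Constant and Polynomial Priorities}

We first describe a sequential heap and assign its vertices to the nodes. We then execute whole batches of requests on it.

\subsection{Counter Tree}\label{sec:tree}

The \emph{key} of an element consists of the bit $0$ followed by three fixed-width binary fields: its priority, the number of the inserting node, and a sequence number local to that node. Keys are distinct, have a common length $\ell=O(\log n)$, and their lexicographic order refines the order of priorities. The string $1^\ell$ is not a key.

The \emph{vertices} of the counter tree are the bit strings of length at most $\ell$. The root is the empty string $\varepsilon$, and the children of $p$ are $p0$ and $p1$. An element with key $x$ is stored at the leaf $x$. Each inner vertex $p$ has a counter
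\[
\lft(p)=\text{the number of keys in the heap that begin with } p0 .
\]
Only nonzero counters are stored. A serial execution works as follows.
\begin{itemize}
\item[-] \ins{} with key $x$ stores the element at $x$ and increments $\lft(p)$ for every prefix $p0$ of~$x$.
\item[-] \del{} walks down from the root. At an inner vertex $p$ with $\lft(p)>0$, it decrements the counter and moves to $p0$. If $\lft(p)=0$, it moves to $p1$. It removes and returns the element at the leaf it reaches, or returns $\perp$ if that leaf is $1^\ell$.
\end{itemize}
If the heap is nonempty, the walk stays on prefixes of the smallest key and decrements exactly the counters that counted this key. If the heap is empty, the walk changes nothing and ends at $1^\ell$. So this is a correct sequential heap.

The public hash function supplies a uniform node $\rho$ and a uniform bit $h(p)$ for each inner vertex $p$, all independent.

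\begin{definition}[Hosts]\label{def:host}
Vertex $p$ is kept by the node $\host(p)$, where $\host(\varepsilon)=\rho$ and, for $b\in\{0,1\}$,
\[
\host(pb)\equiv\host(p)+\bigl(b\oplus h(p)\bigr)\cdot 2^{\,|p|\bmod d}\pmod n .
\]
\end{definition}

Thus one child stays with its parent, the other moves along one link, and $h(p)$ decides which is which. Every node can compute every host, and adjacent vertices can communicate in one round. When we say that a vertex acts, its host acts for it.

\subsection{Protocol TrieHeap}

The protocol runs in \emph{iterations}. At the start of an iteration, each node takes all its requests that are still waiting, in the order in which it issued them. The $j$-th of them belongs to \emph{slot} $j$. A slot therefore contains at most one request per node.

All slots pass through the four phases of Algorithm~\ref{alg:heap} together, and each message carries its slot number. Zero counts and empty intervals are never sent, and a missing message is read as such. Hence idle vertices cost nothing, and no node needs to know the number of slots. Every step is allotted a fixed number of rounds, so an iteration lasts exactly $T=O(\ell+d)=O(\log n)$ rounds.

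\begin{algorithm}[ht]
\caption{One iteration of \pname}\label{alg:heap}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1}
\State Route each new element to its leaf
\State Give the deletions of slot $j$ the tickets $I_j(\varepsilon)=\{0,\ldots,k_j-1\}$
\Statex \textbf{Phase 2} (at each inner vertex $p$, from the leaves up)
\State $a_j(p)\gets a_j(p0)+a_j(p1)$ for all $j$
\Statex \textbf{Phase 3} (at each inner vertex $p$, from the root down)
\For{the slots $j$ in increasing order}\label{line:first}
\State $\lft(p)\gets\lft(p)+a_j(p0)$
\State $s\gets\min\{\lft(p),|I_j(p)|\}$
\State $\lft(p)\gets\lft(p)-s$
\State $I_j(p0)\gets$ the $s$ smallest tickets of $I_j(p)$;\quad $I_j(p1)\gets$ the others\label{line:last}
\EndFor
\Statex \textbf{Phase 4}
\State Match the leaf and the owner of each ticket $t$ at node $t$
\end{algorithmic}
\end{algorithm}

\subsubsection{Phase 1: Placing Elements and Drawing Tickets}
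Each inserted element is routed to the host of its leaf. By prefix sums, the $k_j\le n$ deletions of slot $j$ obtain the \emph{tickets} $0,\ldots,k_j-1$ in the order of their nodes. Node $n-1$ thereby learns $k_j$ and routes it to the host of the root.

\subsubsection{Phase 2: Counting Insertions}
Let $a_j(p)$ be the number of keys inserted in slot $j$ that begin with $p$. The leaves know these numbers. One level per round, every vertex other than the root sends its numbers to its parent. The parent adds up those of its two children and remembers those of the left child.

\subsubsection{Phase 3: Splitting Ticket Intervals}
One level per round, every inner vertex $p$ executes Lines~\ref{line:first}--\ref{line:last} locally and sends the intervals $I_j(p0)$ and $I_j(p1)$ to its children. It skips the slots for which it has neither insertions nor tickets.

\subsubsection{Phase 4: Returning Elements}
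A leaf other than $1^\ell$ that has received a ticket $t$ in slot $j$ removes its element and routes it to node $t$. The owner of ticket $t$ in slot $j$ routes its own number to node $t$. Afterwards, node $t$ routes the element of slot $j$ to this owner, or $\perp$ if no element came.

\subsection{Results}

\begin{theorem}\label{thm:heap}
In the model of Section~\ref{sec:model}, \pname{} is a distributed heap for the priorities $\{1,\ldots,n^q\}$ with the following guarantees.
\begin{enumerate}
\item It is fair. Moreover, w.h.p.\ each node stores $O(m/n+\log n)$ of the $m$ elements.
\item It is sequentially consistent, hence serializable, and heap consistent.
\item Every request is completed within $O(\log n)$ rounds.
\item The congestion is $O(\Lambda\log^2 n)$ w.h.p.
\item Every message has $O(\log n)$ bits.
\end{enumerate}
Parts 2, 3 and 5 hold for every outcome of the random choices.
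\end{theorem}

We begin with the semantics. Let $\prec$ order the requests by iteration and then by slot. Within a slot, the insertions come before the deletions, and each kind is ordered by node number. \emph{The serial execution} is the one of Section~\ref{sec:tree} in this order.

\begin{lemma}\label{lem:serial}
In every iteration, $I_j(p)$ consists of the tickets of those deletions of slot $j$ that visit $p$ in the serial execution. Every deletion receives the same answer as in the serial execution.
\end{lemma}

\begin{proof}
Assume that the two executions have the same counters and elements when the iteration starts, as they do initially. We use induction on the depth of $p$. Every deletion visits the root, so the claim holds there. Suppose it holds for an inner vertex $p$. In the serial execution, $\lft(p)$ then undergoes the following for $j=1,2,\ldots$: first $a_j(p0)$ increments, and then the visits of the tickets in $I_j(p)$ in increasing order. The visitors decrement the counter and go left as long as it is positive, and the remaining ones go right. This is exactly what Lines~\ref{line:first}--\ref{line:last} compute. So the claim holds for $p0$ and $p1$, and $\lft(p)$ ends with the same value in both executions.

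Consequently a ticket reaches a leaf $x\ne1^\ell$ if and only if its deletion returns the element with key $x$ in the serial execution. There is at most one such ticket. The element was inserted in this or an earlier iteration, so it is present after Phase~1, and Phase~4 removes and delivers it. All other tickets reach $1^\ell$ and are answered with $\perp$ in both executions. The executions therefore agree again when the next iteration starts.
\end{proof}

Next we show that any set of vertices on one level is spread evenly, however clustered the keys are.

\begin{lemma}\label{lem:load}
Let $P$ be a set of vertices of the same depth $t$, fixed independently of $\rho$ and $h$. W.h.p.\ every node hosts $O(|P|/n+\log n)$ of them.
\end{lemma}

\begin{proof}
Let $r=\max\{0,t-d\}$ and group the vertices of $P$ by their ancestor at depth $r$. The host of $x=x_1\cdots x_t$ is the host of this ancestor plus the offset
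\[
D(x)=\sum_{i=r}^{t-1}\bigl(x_{i+1}\oplus h(x_1\cdots x_i)\bigr)\,2^{\,i\bmod d}.
\]
The exponents are distinct, so this sum is the binary expansion of a number below $2^d\le n$. Two vertices of one group get different digits at the step where their paths part. Hence \emph{a node hosts at most one vertex of each group}. If $t\le d$, there is only one group and we are done.

Otherwise fix $\rho$ and the bits $h(p)$ with $|p|<r$. This fixes the hosts of the ancestors. Each $D(x)$ is still uniform in $\{0,\ldots,2^d-1\}$, and the offsets of different groups depend on disjoint sets of bits. So the number of vertices of $P$ at a given node is a sum of independent $0/1$ variables, one per group, with expectation at most $|P|/2^d\le 2|P|/n$. Now apply~\eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{lem:cong}
An iteration with at most $L\ge1$ slots has congestion $O(L\log n)$ w.h.p.
\end{lemma}

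\begin{proof}
We show that each slot contributes $O(\log n)$. In the serial execution, each of its at most $n$ requests follows one path between the root and a leaf. These paths do not depend on $\rho$ or $h$, because iterations have a fixed length and the serial execution is deterministic. By Lemma~\ref{lem:load}, w.h.p.\ every node hosts $O(\log n)$ vertices of these paths on each level.

In Phases 2 and 3, one level acts per round and a vertex handles $O(1)$ messages of the slot. Only vertices on the paths handle any, by the definition of $a_j$ and by Lemma~\ref{lem:serial}. In Phases 1 and 4, the prefix sums have constant congestion. Apart from these, a node is the source or target of $O(1)$ routed messages of the slot, plus $O(1)$ for each leaf of the paths that it hosts. That is $O(\log n)$ in total, and Lemma~\ref{lem:route} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heap}]
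1. By Lemma~\ref{lem:serial}, the set of keys in the heap does not depend on $\rho$ or $h$. Each $\host(x)$ is uniform because $\rho$ is, which gives fairness. The second bound is Lemma~\ref{lem:load}.

2. A node has at most one request per slot and fills the slots in order, so $\prec$ respects the order of its requests. With Lemma~\ref{lem:serial} this gives sequential consistency. If $D$ returns the element of $I$, then in the serial execution this element is in the heap from $I$ until $D$ and is smallest at $D$. Conditions (1)--(3) of Definition~\ref{def:sem} follow. By Lemma~\ref{lem:ring}, the same holds in asynchronous executions.

3. A request waits for the end of the current iteration, or of the setup, and is completed $T$ rounds later.

4. A node collects $O(\Lambda\log n)$ requests during that wait. This bounds the number of slots, and Lemma~\ref{lem:cong} applies.

5. A message consists of a constant number of elements, vertex names and polynomially bounded integers. An interval is sent as its two endpoints.
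\end{proof}

\section{Distributed $k$-Selection}\label{sec:select}

The heap does not need selection, but it yields the selection theorem of~\cite{FS19} with little extra work. Here the elements come with distinct $O(\log n)$ bit keys, such as priorities with tiebreakers, which are fixed before the elements are placed.

\begin{theorem}\label{thm:select}
Let $m\le n^q$ such elements be placed at the nodes independently and uniformly at random, and let $1\le k\le m$. W.h.p.\ the $k$-th smallest element can be found in $O(\log n)$ rounds with congestion $\tO(1)$, using $O(\log n)$ bit messages. Instead of uniformity, it suffices that each element is at any given node with probability $\tO(1/n)$.
\end{theorem}

\subsection{Sorting Small Sets}

Suppose every node holds at most $L$ elements of a set $S$. The nodes compute $|S|$ by summation and run two iterations on an empty heap. In the first they insert copies of the elements of $S$, under the given keys preceded by $0$. In the second, node $v$ issues one deletion for each $r\in\{1,\ldots,|S|\}$ with $r-1\equiv v\pmod n$, in increasing order of $r$. The deletion for $r$ is the $r$-th deletion in $\prec$, so it returns the $r$-th smallest element $s_r$ of $S$.

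Both iterations have at most $L$ slots. If $S$ and its placement are independent of the hash function, the congestion is $O(L\log n)$ w.h.p.\ by Lemma~\ref{lem:cong}. Any one $s_r$ can then be announced to all nodes, as a sum to which the other nodes contribute zero. We put $s_r=-\infty$ for $r<1$ and $s_r=+\infty$ for $r>|S|$.

\subsection{Reducing Candidates}

Following~\cite{FR75}, we maintain a set of $N$ \emph{candidates}, initially all elements, in which the target has rank $k$. All nodes learn $N$ and $k$ by summation. Let $\delta=n^{2/3}$. While $N>n$, the nodes repeat the following step.
\begin{enumerate}
\item Put each candidate into a sample $S$ independently with probability $\pi=n/N$, and sort $S$.
\item Announce $s_i$ and $s_j$, where $i=\lfloor\pi k-\delta\rfloor$ and $j=\lceil\pi k+\delta\rceil$.
\item Compute the number $A$ of candidates $\le s_i$ and the number $B$ of candidates $<s_j$. If $A<k\le B$, keep only the candidates strictly between $s_i$ and $s_j$, and set $k\gets k-A$ and $N\gets B-A$.
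\end{enumerate}
Once $N\le n$, they sort the candidates and announce the one of rank $k$.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
We may assume that $n$ exceeds a suitable constant, since otherwise $m$ is bounded and we can sort all elements. The test $A<k\le B$ ensures that the target is never discarded.

Consider one step, and let $X_t$ be the number of sampled elements among the $t$ smallest candidates. Then $E[X_t]=\pi t\le n$. By~\eqref{eq:two}, with probability at least $1-2n^q\exp(-n^{1/3}/3)$,
\[
|X_t-\pi t|<\delta\qquad\text{for all } t\le N .
\]
Assume this holds. Then $i<X_k<j$, so the target lies strictly between $s_i$ and $s_j$ and the test succeeds. A surviving candidate of rank $t$ has $i\le X_t\le j-1$, and therefore $\pi k-2\delta-1<\pi t<\pi k+2\delta$. So the number of survivors is at most
\[
(4\delta+1)/\pi+1\le 6\delta/\pi=6Nn^{-1/3}\le Nn^{-1/4}.
\]
Hence w.h.p.\ there are at most $4q$ steps of $O(\log n)$ rounds each, and every set that is sorted has at most $n+\delta\le2n$ elements.

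Regard the sampling coins as attached to the elements. The sorted sets are then determined by $k$, the keys and the coins, so they are independent of the placement and of the hash function. By~\eqref{eq:upper}, w.h.p.\ every node holds $\tO(1)$ elements of each of them, and sorting has congestion $\tO(1)$. All other communication consists of sums, and all messages have $O(\log n)$ bits.
\end{proof}

\section{Conclusion}

A trie of counters gives the guarantees of \textsc{Seap} and \textsc{Skeap} at once, because a vertex can replay its share of a serial execution from a count and an interval per slot. Two questions remain. Can the placement of the trie be maintained cheaply when nodes join and leave? And is there an equally simple protocol for priorities that can only be compared?

\begin{thebibliography}{LNRS89}

\bibitem[Awe85]{Awe85} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4):804--823, 1985.

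\bibitem[BC93]{BC93} S.~Bhatt and J.-Y. Cai. Taking random walks to grow trees in hypercubes. \emph{J. ACM}, 40(3):741--764, 1993.

\bibitem[FR75]{FR75} R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. \emph{Commun. ACM}, 18(3):165--172, 1975.

\bibitem[FS19]{FS19} M.~Feldmann and C.~Scheideler. Skeap \& Seap: Scalable distributed priority queues for constant and arbitrary priorities. In \emph{SPAA}, 2019. Numbering refers to the extended version, arXiv:1805.03472.

\bibitem[FSS18]{FSS18} M.~Feldmann, C.~Scheideler, and A.~Setzer. Skueue: A scalable and sequentially consistent distributed queue. In \emph{IPDPS}, 2018. arXiv:1802.07504.

\bibitem[HMS18]{HMS18} B.~Haeupler, J.~Mohapatra, and H.-H. Su. Optimal gossip algorithms for exact and approximate quantile computations. In \emph{PODC}, 2018.

\bibitem[HS86]{HS86} W.~D. Hillis and G.~L. Steele, Jr. Data parallel algorithms. \emph{Commun. ACM}, 29(12):1170--1183, 1986.

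\bibitem[HSM15]{HSM15} L.~H\"ubschle-Schneider, P.~Sanders, and I.~M\"uller. Communication efficient algorithms for top-$k$ selection problems. arXiv:1502.03942, 2015.

\bibitem[KS11]{KS11} S.~Kniesburges and C.~Scheideler. Hashed Patricia trie: Efficient longest prefix matching in peer-to-peer systems. In \emph{WALCOM}, 2011.

\bibitem[LNRS89]{LNRS89} T.~Leighton, M.~Newman, A.~G. Ranade, and E.~Schwabe. Dynamic tree embeddings in butterflies and hypercubes. In \emph{SPAA}, pages 224--234, 1989.

\bibitem[RRHS04]{RRHS04} S.~Ramabhadran, S.~Ratnasamy, J.~M. Hellerstein, and S.~Shenker. Brief announcement: Prefix hash tree. In \emph{PODC}, 2004.

\bibitem[San98]{San98} P.~Sanders. Randomized priority queues for fast parallel access. \emph{J. Parallel Distrib. Comput.}, 49(1):86--97, 1998.

\bibitem[SMK$^+$01]{SMK01} I.~Stoica, R.~Morris, D.~Karger, M.~F. Kaashoek, and H.~Balakrishnan. Chord: A scalable peer-to-peer lookup service for internet applications. In \emph{SIGCOMM}, 2001.

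\bibitem[SZ99]{SZ99} N.~Shavit and A.~Zemach. Scalable concurrent priority queue algorithms. In \emph{PODC}, 1999.

\bibitem[Val82]{Val82} L.~G. Valiant. A scheme for fast parallel communication. \emph{SIAM J. Comput.}, 11(2):350--361, 1982.

\end{thebibliography}

\appendix

\section{Ring Construction}\label{app:ring}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
The links are built by pointer doubling. At stage $i$, a node has one record for each direction of the cycle. The record holds a reference to the node at distance $2^i$ in that direction. It also holds the least positive distance to the anchor in that direction, if this is at most $2^i$. Stage $0$ takes one exchange between neighbors on the cycle.

To reach stage $i+1$, each node sends its forward record to the node $2^i$ steps behind it and its backward record to the node $2^i$ steps ahead. The recipient adopts the reference. If it has no anchor distance in that direction yet and the record contains one, it adopts this distance plus $2^i$. Records carry their stage, and a node waits for both records of a stage, so this works asynchronously. References from earlier stages are kept as links.

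By stage $\lceil\log_2 n\rceil$, every node knows its backward distance $a$ and its forward distance $b$ to the anchor. The anchor takes the number $0$ and has $n=a$. Every other node takes the number $a$ and has $n=a+b$. All nodes can therefore stop at stage $\lceil\log_2 n\rceil\ge d$.

Rounds are simulated as in the $\alpha$-synchronizer of Awerbuch~\cite{Awe85}. In each round, a node sends over each of its $O(\log n)$ links a marker stating how many messages it has sent over that link in this round. It executes round $t+1$ once it has executed round $t$ and has received all markers of round $t$ and all messages they announce. Messages that arrive early are buffered. Linked nodes are never more than one round apart, so it suffices to tag markers and messages with the parity of their round. By induction, every node eventually executes every round, with exactly the messages it would receive in the synchronous protocol. In a synchronous execution no node has to wait.
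\end{proof}

\end{document}
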